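\documentclass{article}
\usepackage{geometry,amsmath,amssymb}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Worst-case density modification at almost the Monte Carlo rate,\\ in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density modification indices measure how a failure probability reacts to one prescribed change in one input law. A safety argument needs the worst case over all simultaneous changes within a Kullback--Leibler budget. For independent inputs this is a non-convex, infinite-dimensional problem. We show that its global value can be estimated with a number of model calls that does not depend on the number of inputs, with no regularity assumption on the model. Accuracy $\eps$ costs $\eps^{-2-o(1)}$ calls wherever the worst case has a slope bounded away from zero as a function of the budget. The penalised worst case has this cost for every model. The exponent $2$ is optimal, and is the one needed for the nominal probability alone. Without the slope condition, the optimal cost is $\exp(\Theta(1/\eps))$, again in any dimension. The design is non-adaptive and recombines the coordinates of Monte Carlo points. An ordinary Monte Carlo sample, however large, gives no uniformly consistent estimator even for two inputs.
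\end{abstract}

\section{Introduction}

A reliability study propagates input distributions through a computer code, and its conclusion is only as reliable as these distributions. Let $G:\mathbb R^d\to\mathbb R$ be a Borel function known only through costly calls. Its inputs are independent, with nominal law $\mu=\mu_1\otimes\cdots\otimes\mu_d$. The failure probability is
\[
P=\int\varphi\,d\mu,\qquad \varphi=\1_{\{G<0\}}.
\]

Lema\^itre, Sergienko, Arnaud, Bousquet, Gamboa and Iooss \cite{L} assess the influence of $\mu_i$ by shifting its mean or variance at minimal Kullback--Leibler (KL) cost. They obtain the new failure probability by reweighting the sample used for $P$. They also ask how inputs of different natures can be perturbed in an equivalent way. Later answers use the standard Gaussian space \cite{PD}, or the worst case over a Fisher sphere in a parametric family, one input at a time \cite{GSSI}.

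In practice all the input laws are wrong at once, in unknown directions. This raises two questions.
\begin{itemize}
\item How large can the failure probability become if the marginals are modified freely within a total KL budget, the inputs remaining independent?
\item Can this be determined at about the cost of estimating $P$, whatever the number of inputs?
\end{itemize}

The closest earlier work comes from stochastic simulation. Lam \cite{Lam} notes that independence makes such a problem non-convex. For i.i.d.\ inputs he derives a fixed point equation and expands the value as the budget tends to zero, a regime in which the equation is a contraction. For a fixed budget, Ghosh and Lam \cite{GL} discretise each marginal and run a stochastic Frank--Wolfe scheme. They obtain a coverage guarantee for the discretisation and convergence to stationarity. For a single unstructured input the problem is convex, and Li \cite{Li} shows that its sample cost is exponential in $1/\eps$. Dimension-free bounds are known for two neighbouring problems: the variational free energy of dense models with interactions of fixed order \cite{JKM}, and the best correlation with a smooth low-dimensional function in Gaussian space \cite{DMN2}. To our knowledge, no dimension-free bound, at any rate, has been published for the present problem.

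We answer the second question positively as far as rates are concerned. The method has three steps. First, the $d$ coupled nonlinear equations of a worst case are rewritten as one equation with a two-point kernel, which can be sampled with one call. Second, its solutions are approximated by a randomised iteration that converges geometrically although the equation is not a contraction. Third, three scalar tests certify that a candidate is close to a product law, with no loss in the order of the error.

Several tools are borrowed. The linear part of a black box is extracted from the noise operator in \cite{DMN1,DMN2}, where implicitly defined candidates are also enumerated. That operator is differentiated numerically in \cite{NP}. We also use Maurey's empirical method \cite{Pis}, exhaustive sampling \cite{AKK}, the Poisson estimator \cite{BPRF} and the stopping argument of Hoffmann-J\o rgensen \cite{HJ}.

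Section 2 describes the perturbations. Section 3 gives the main theorem and the estimator. Section 4 treats analytical test cases, which provide the lower bounds, and Section 5 discusses the limits of the method. The longer proofs are in the appendices.

\section{Simultaneous perturbation of the inputs}

We write $Q(g)=\int g\,dQ$ and $Q(g;E)=\int_E g\,dQ$. Norms $\|\cdot\|_p$ refer to $\mu$. The letter $Q$ always denotes a product law $Q_1\otimes\cdots\otimes Q_d$, and
\[
KL(Q)=KL(Q,\mu)=\sum_i\int\log\frac{dQ_i}{d\mu_i}\,dQ_i .
\]
The worst case with budget $\eta\ge0$, and its penalised version with parameter $\beta>0$, are
\[
W(\eta)=\sup\{Q(\varphi):KL(Q)\le\eta\},\qquad
F_\beta=\sup_Q\{Q(\varphi)-KL(Q)/\beta\}.
\]
The product constraint carries all the information on the structure of the model. Without it, both quantities would be functions of $P$ alone. The \emph{slope} of $W$ is
\[
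W'(\eta)=\limsup_{h\to0}\frac{W(\eta+h)-W(\eta)}{h}.
\]

Let $\psi_i^Q(x_i)$ be the integral of $\varphi$ over the other coordinates under $Q$. Put $V_1(Q)=\sum_i\mathrm{Var}_{Q_i}(\psi_i^Q)$. This is the sum of the unnormalised first-order Sobol' indices \cite{Sob} of $\varphi$ under $Q$.

\begin{definition}
A product law $Q$ is $\beta$-stationary if, for some $b\in[0,\beta]$,
\begin{equation}\label{stat}
\frac{dQ_i}{d\mu_i}=\frac{\exp(b\psi_i^Q)}{\mu_i(\exp(b\psi_i^Q))},\qquad i=1,\dots,d.
\end{equation}
\end{definition}

This is the analogue of the equation in \cite{Lam}. It may have many solutions.

\begin{proposition}\label{basic}
The suprema above are attained. Let $0\le\eta<\eta'$.
\begin{enumerate}
\item[(i)] $W(\eta')-W(\eta)\le(8+2/\sqrt{\eta'})(\eta'-\eta)$.
\item[(ii)] Suppose that $\eta=0$ or that $W(\eta')-W(\eta)>(\eta'-\eta)/\beta$. For every $\delta>0$ there is a $\beta$-stationary $Q$ with $KL(Q)\le\eta'+\delta$ and $Q(\varphi)\ge W(\eta')-(\eta'-\eta)/\beta$.
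\item[(iii)] $F_\beta$ is attained at a $\beta$-stationary $Q$ with $KL(Q)\le\beta$.
\item[(iv)] If $\eta>0$ and $Q$ attains $W(\eta)$, then $W'(\eta)\ge V_1(Q)/(6\eta+2\sqrt\eta)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix A. By (iv), the slope can be small only if all first-order effects nearly vanish at the worst case.

\section{Definition, estimation and properties of the worst-case index}

\subsection{Main result}

For $P>0$, the worst-case version of the index of \cite{L} is $S_\eta=W(\eta)/P-1$. The denominator is an ordinary mean, so we concentrate on $W$.

\begin{theorem}\label{main}
Fix $0<\eta_1<\eta_2$. There is a constant $C$, depending only on $\eta_1,\eta_2$, with the following property. Let $\beta\ge2$ and $0<\eps\le1/2$, and put
\[
\ell=\log(\beta/\eps),\qquad \lambda=\frac{\beta\ell}{\log(\beta\ell)}.
\]
For every $d$ and $\mu$ there is an estimator $\widehat W$, based on a non-adaptive random design of size
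\begin{equation}\label{cost}
N\le\eps^{-2}\exp\big(C(\lambda+\sqrt{\lambda\ell}\,)\big),
\end{equation}
such that for every $G$, with probability at least $1-\eps$, simultaneously for all $\eta\in[\eta_1,\eta_2]$:
\begin{enumerate}
\item[(i)] $W(\eta)-\eta/\beta-\eps\le\widehat W(\eta)\le W(\eta)+\eps$;
\item[(ii)] $|\widehat W(\eta)-W(\eta)|\le\eps$ if $W'(\eta)>1/\beta$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
The following numbers of calls suffice for accuracy $\eps$ with probability $1-\eps$, uniformly in $d$, $\mu$ and $G$.
\begin{enumerate}
\item[(a)] For fixed $\beta\ge2$: $\eps^{-2-o(1)}$ calls for $W(\eta)$ at all $\eta\in[\eta_1,\eta_2]$ with $W'(\eta)>1/\beta$.
\item[(b)] For fixed $\beta\ge2$: $\eps^{-2-o(1)}$ calls for $F_\beta$, with no condition on the model.
\item[(c)] $e^{C/\eps}$ calls for $W$ on $[\eta_1,\eta_2]$, with no condition on the model.
\end{enumerate}
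In (a) and (b) the $o(1)$ is $O(1/\sqrt{\log\log(1/\eps)})$.
\end{corollary}

\subsection{Three ingredients}

Put $\eta_0=\eta_2+1$. Let $C_1$ be a sufficiently large constant depending only on $\eta_1,\eta_2$, and set
\begin{gather*}
a=\lceil C_1\lambda\rceil,\qquad \delta=\eps/a^2,\qquad \Lambda=e^{18a+1},\qquad \zeta=e^{-a^3},\\
n=\lceil\Lambda^5\rceil,\qquad T=\lceil\sqrt{\ell/a}\,\rceil,\qquad s=\lceil\Lambda^{40}\delta^{-10/T}\rceil .
\end{gather*}
Since $\log(\beta\ell)\le\min(2\ell,\sqrt{\beta\ell})$, we have
\begin{equation}\label{size}
a\ge C_1\beta/2,\qquad a\ge C_1\sqrt{\beta\ell},\qquad a^2\le1/\delta\le e^{a^2}.
\end{equation}
So, by taking $C_1$ large, we can make $\Lambda$ exceed any fixed power of $a$, and make $\zeta$ smaller than any fixed power of $\delta/\Lambda$. We use this finitely many times without comment. Constants written $C$ or $O(\cdot)$ do not depend on $C_1$, except in the final bounds on the number of calls.

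Call a function \emph{additive} if it has the form $c+\sum_iw_i(x_i)$ with $w_i\in L^2(\mu_i)$. For a kernel $H$ and a finite signed measure $\chi$, write $H\chi=\int H(\cdot,y)\chi(dy)$, and let $\|\chi\|$ be the total variation norm. The first lemma replaces (\ref{stat}) by one equation whose right side is linear in $Q$.

\begin{lemma}\label{kernel}
There is a kernel $H$ on $\mathbb R^d\times\mathbb R^d$ with the following properties.
\begin{enumerate}
\item[(i)] Given $x,y$, one call at a random point chosen independently of $G$ yields an unbiased estimator $\widehat H(x,y)$ of $H(x,y)$, with $|\widehat H|\le a^{22}$.
\item[(ii)] Every $H\chi$ is within $\zeta\|\chi\|$ of an additive function in $L^2(\mu)$.
\item[(iii)] If $Q$ satisfies (\ref{stat}) with $b\le\beta$ and $KL(Q)\le\eta_0$, then $u^*=\log(dQ/d\mu)$ satisfies
\[
\|u^*-\mu(u^*)-bHQ\|_2\le\zeta.
\]
\end{enumerate}
\end{lemma}

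The second lemma exponentiates a quantity that is known only through noisy estimates.

\begin{lemma}\label{expo}
There are nondecreasing $\Lambda^5$-Lipschitz functions $g_-,g_+$ on $\mathbb R$ with
\begin{gather*}
0\le g_-(u)\le g_+(u)\le\min(\Lambda,e^u+\zeta),\qquad g_-(u)\le e^{a-1},\\
g_-(u)\ge e^u-\zeta\quad(u\le a-2),\qquad g_+(u)\ge e^u-\zeta\quad(u\le18a).
\end{gather*}
From $2n$ independent copies of any variable in $[-\Lambda^2,\Lambda^2]$ with mean $u$, one can compute randomised unbiased estimators of $g_\pm(u)$ with values in $[0,\Lambda]$.
\end{lemma}

The third lemma certifies independence. The obvious product law, proportional to $e^w\mu$, cannot be used: it may not exist, or may put its mass in a region that no design visits.

\begin{lemma}\label{round}
Let $w$ be additive and $0<\delta'\le1/50$. Suppose that
\[
\mu(w^2)\le a^2/100,\qquad |\mu(e^w;w\le a)-1|\le\delta',\qquad \mu(e^{\min(w,18a)};w>a)\le\delta'.
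\]
Then there is a product law $Q$ such that, with an absolute constant $C$,
\[
\Big\|\frac{dQ}{d\mu}-e^w\1_{\{w\le a\}}\Big\|_1\le C\delta',\qquad KL(Q)\le\mu(we^w;w\le a)+Ca\delta'.
\]
\end{lemma}

These lemmas are proved in Appendices B and C.

\subsection{The estimator}

\paragraph{Candidates.}
Draw independent pilot points $Y_{tj}\sim\mu$, for $t\le T$ and $j\le s$. Let $\Theta$ be the set of vectors $\theta=(b,c,(\theta_{tj}))$ whose entries are integer multiples of $\zeta$, with $0\le b\le\beta$, $|c|\le a$ and $|\theta_{tj}|\le\Lambda$. For $\theta\in\Theta$, set $r_0=0$ and
\begin{equation}\label{iter}
u_t=c+bH(r_{t-1}\mu)+\frac bs\sum_{j=1}^s\theta_{tj}H(\cdot,Y_{tj}),\qquad r_t=g_+(u_t),\qquad 1\le t\le T.
\end{equation}
The sum in (\ref{iter}) is a guess of the remaining error. For the right guess, its sampling noise is proportional to that error, which gives geometric convergence. Each candidate is assessed through five functionals, evaluated at $u=u_T$:
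\[
m_\pm(u)=\mu(g_\pm(u)),\quad \sigma(u)=\mu(u^2),\quad p(u)=\mu(\varphi g_+(u)),\quad k(u)=\mu(ug_+(u)).
\]

\paragraph{One design for all candidates.}
Put $R_0^+=0$. To estimate $u_t(x)$, draw $y\sim\mu$ and a uniform index $j\le s$, and return
\[
U_t(x)=c+b\widehat H(x,y)R^+_{t-1}(y)+b\theta_{tj}\widehat H(x,Y_{tj}),
\]
with fresh randomness in each factor. Then $|U_t|\le a+2a^{23}\Lambda\le\Lambda^2$. Obtain $R_t^\pm(x)$ from $2n$ independent runs of $U_t(x)$ by Lemma \ref{expo}. By induction, given the pilot points, $U_t(x)$ is unbiased for $u_t(x)$, $R_t^\pm(x)$ is unbiased for $g_\pm(u_t(x))$, and $U_t$ uses at most $(3n)^t$ calls. The points at which $G$ is called depend neither on $\theta$ nor on earlier responses. The same calls therefore serve all candidates.

One replication draws $X\sim\mu$ and computes $\varphi(X)$, $R_T^\pm(X)$ and two further independent runs $U,U'$ of $U_T(X)$. The variables $R_T^\pm$, $UU'$, $\varphi R_T^+$ and $UR_T^+$ are unbiased for the five functionals and bounded by $\Lambda^4$. Let $\hat m_{\pm,\theta},\hat\sigma_\theta,\hat p_\theta,\hat k_\theta$ be their averages over
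\[
N_0=\lceil2\Lambda^8\delta^{-2}\log(20|\Theta|/\eps)\rceil
\]
replications.

\paragraph{Selection.}
Accept $\theta$ if
\[
\hat m_{-,\theta}\ge1-2\delta,\qquad \hat m_{+,\theta}\le1+2\delta,\qquad \hat\sigma_\theta\le a^2/200.
\]
With $\max\emptyset=0$, define
\[
\widehat W(\eta)=\max\{\hat p_\theta:\theta\text{ accepted},\ \hat k_\theta\le\eta+5\delta\}.
\]

\begin{proposition}\label{key}
With probability at least $1-\eps$, both statements below hold.
\begin{enumerate}
\item[(a)] For every accepted $\theta$ there is a product law $Q_\theta$ with
\[
KL(Q_\theta)\le\hat k_\theta+Ca\delta,\qquad |Q_\theta(\varphi)-\hat p_\theta|\le C\delta,\qquad \|dQ_\theta/d\mu-r_T\|_1\le C\delta.
\]
\item[(b)] For every $\beta$-stationary $Q$ with $KL(Q)\le\eta_0$ there is an accepted $\theta$ with $|\hat k_\theta-KL(Q)|\le3\delta$ and $|\hat p_\theta-Q(\varphi)|\le3\delta$.
\end{enumerate}
\end{proposition}

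Appendix D proves this proposition, then deduces Theorem \ref{main} and Corollary \ref{cor}.

\section{Analytical test cases}

\subsection{Monotone models}

Suppose that $G$ is nondecreasing or nonincreasing in each input, as in the hyperplane and flood examples of \cite{L}. Then $W'(\eta)>0$ at every $\eta>0$ with $0<W(\eta)<1$.

Indeed, let $Q$ attain $W(\eta)$ and suppose $V_1(Q)=0$. For $Q_i\otimes Q_i$-almost every $(x_i,x_i')$, the function $\varphi(x_i,\cdot)-\varphi(x_i',\cdot)$ has constant sign and mean zero, so it vanishes almost surely. By the Efron--Stein inequality \cite{ES}, $\varphi$ is then $Q$-almost surely constant, a contradiction. Proposition \ref{basic}(iv) gives the claim.

The slope need not be known. With $\beta=\sqrt{\log\log(1/\eps)}$, the bound (\ref{cost}) is still $\eps^{-2-o(1)}$. Theorem \ref{main}(ii) then applies to any given monotone model, at any such $\eta\in[\eta_1,\eta_2]$, once $\eps$ is small enough.

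\subsection{Models with one input}

\begin{proposition}\label{lower}
Fix $\eta>0$, let $\mu$ be uniform on $[0,1]$, and let $\eps$ be small. Consider methods, possibly adaptive, that use $N$ calls and have error at most $\eps$ with probability at least $2/3$.
\begin{enumerate}
\item[(i)] For fixed large $\beta$, estimating $W(\eta)$ over the models with $W'(\eta)>1/\beta$ requires $N\ge c\eps^{-2}$, with $c>0$. So does estimating $F_\beta$, for any fixed $\beta$.
\item[(ii)] Estimating $W(\eta)$ over all models requires $N\ge e^{\eta/(2\eps)}/10$.
\end{enumerate}
\end{proposition}

Both arguments are classical in type; compare (ii) with \cite{Li}. Together with Corollary \ref{cor}, they show that arbitrarily many inputs are no harder than one, at the level of these rates.

\paragraph{Proof.}
(i) For $d=1$ and $0<P<e^{-\eta}$, $W(\eta)$ is the root $w>P$ of
\[
w\log\frac wP+(1-w)\log\frac{1-w}{1-P}=\eta .
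\]
It has positive continuous derivatives in $P$ and in $\eta$. Also $F_\beta=\beta^{-1}\log(1+(e^\beta-1)P)$. Cut $[0,1]$ into $m$ equal cells, which fail independently with probability either $p_0=e^{-\eta}/2$ or $p_0+C\eps$. For $C$ large and $m\to\infty$, a successful method distinguishes the two cases. It sees at most $N$ independent Bernoulli variables, whose two laws have total divergence $O(N\eps^2)$. Pinsker's inequality concludes.

(ii) Use $10N$ cells. When $\varphi=0$, some cell $I$ is visited with probability at most $1/10$. When $\varphi=\1_I$, the law $(1-\rho)\mu+\rho\mu(\cdot\,|I)$ has divergence at most $\rho\log(10N)$, so $W(\eta)\ge\min(1,\eta/\log(10N))$. Run the method on both models with the same random seed. With positive probability the outputs agree and are both correct. Hence $2\eps\ge\eta/\log(10N)$. \hfill$\square$

\subsection{Stripes and chequerboard}

\begin{proposition}\label{iid}
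Fix $\eta,\beta>0$ and let $\mu$ be uniform on $[0,1]^2$. There is $c>0$ with the following property. Take any $N$ and any non-adaptive design whose $N$ first coordinates are almost surely distinct. Every estimator of $W(\eta)$ based on this design has, for some model, an error above $c$ with probability at least $0.4$. The same holds for $F_\beta$.
\end{proposition}

This covers Monte Carlo samples, importance samples from a fixed density, and Latin hypercubes. Repeating coordinate values, as our design does, is thus necessary for a non-adaptive method.

\paragraph{Proof.}
Use an $m\times m$ grid, with $m\to\infty$. In the first random model, each column fails independently with probability $1/2$. By the formulas for one input, $W(\eta)$ and $F_\beta$ tend in probability to limits above $1/2$.

In the second model, each cell fails independently with probability $1/2$. Let $\omega$ be the norm of the integral operator with kernel $\varphi-1/2$. Expanding the sum of the fourth powers of its singular values gives $\E\omega^4\le2/m$. A $\beta'$-stationary law has marginal densities at most $e^{\beta'}$, so $|Q(\varphi)-1/2|\le e^{\beta'}\omega$. By Proposition \ref{basic}, $F_\beta\to1/2$, and
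\[
P\le W(\eta)\le1/2+e^{\beta'}\omega+\eta/\beta'\qquad\text{for every }\beta'.
\]
Thus $W(\eta)\to1/2$ in probability.

With probability tending to one, the design points lie in distinct columns. The responses are then independent fair bits under both models, which therefore cannot be distinguished. \hfill$\square$

\section{Discussion}

\subsection{Scope of the method}

The method also yields an unfavourable law. Take $\theta$ attaining $\widehat W(\eta)$, draw $X\sim\mu$, and keep it with probability $R_T^+(X)/\Lambda$. On the event of Proposition \ref{key}, the output is within $\eps$ in total variation of a product law with divergence at most $\eta+\eps$ and failure probability at least $\widehat W(\eta)-\eps$. For fixed $\beta$, each draw costs $\eps^{-o(1)}$ further calls on average.

The upper bounds use only that calls return independent $[0,1]$-valued variables with mean $\varphi(x)$. They therefore cover bounded losses and stochastic simulators. They cover the best case, by using $1-\varphi$. They also cover the perturbation of one input, or of any given group, by treating the other inputs as simulation noise.

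\subsection{Comparability of the inputs}

The function $W$ is unchanged by bijective measurable reparametrisation of each input. It involves no choice of moments or of a parametric family. A common budget is in this sense an equivalent perturbation for inputs of different natures. Theorem \ref{main} shows that this nonparametric choice brings no curse of dimension.

\subsection{Further work}

The results concern rates, and the constants are far too large for practical use. For fixed $\beta$, the exhaustive search over $\Theta$ takes $\exp(\eps^{-o(1)})$ operations, independently of $d$. The errors are additive, so a rare event requires $\eps\ll P$ and may require a large $\beta$. Proposition \ref{lower}(ii) shows that a cost exponential in $\beta$ cannot be avoided in Theorem \ref{main}(i). We leave open the removal of the $o(1)$, and sharp bounds on the relative error for structured rare events.

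\section*{Appendices}
\appendix

\section{Proof of Proposition \ref{basic}}

Let $\Gamma(u)=ue^u-e^u+1=\int_0^uze^z\,dz$. With $u_i=\log(dQ_i/d\mu_i)$, we have $KL(Q)=\sum_i\mu(\Gamma(u_i))$. Treating $|u|\le1$, $u>1$ and $u<-1$ separately gives
\begin{equation}\label{gamma}
e^u\min(u^2,|u|)\le6\Gamma(u),\qquad \min(u^2,1)\le6\Gamma(u).
\end{equation}

\paragraph{Existence.}
Densities of bounded divergence are uniformly integrable, hence relatively weakly sequentially compact in $L^1(\mu)$. Testing on rectangles shows that a weak limit of product densities is a product. The map $Q\mapsto Q(\varphi)$ is weakly continuous and $KL$ is weakly lower semicontinuous. Thus $W(\eta)$ is attained. So is $\sup_Q\{Q(\varphi)-J(KL(Q))\}$, for any continuous nondecreasing $J$ tending to infinity.

\paragraph{(i)}
Let $Q$ attain $W(\eta')$, with marginal densities $L_i$. For $0<\rho<1$ put $Q^\rho=\bigotimes_i(\rho Q_i+(1-\rho)\mu_i)$. Then $KL(Q^\rho)\le\rho\eta'$, and
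\[
\frac d{d\rho}Q^\rho(\varphi)=Q^\rho\Big(\varphi\sum_i\xi_i\Big),\qquad \xi_i=\frac{L_i-1}{1+\rho(L_i-1)}.
\]
The $\xi_i$ are independent and centred under $Q^\rho$. Let $E_i=\{1/2\le L_i\le2\}$. The inequality $x\log x-x+1\ge(x-1)^2/(2\max(1,x))$ gives
\[
\sum_iQ^\rho(\xi_i^2;E_i)\le4\eta',\qquad \sum_iQ^\rho(|\xi_i|;E_i^c)\le4\eta'.
\]
Centring the two parts separately bounds the derivative by $2\sqrt{\eta'}+8\eta'$. Integrate from $\rho=\eta/\eta'$ to $1$.

\paragraph{(ii) and (iii)}
Suppose that $Q$ maximises $Q(\varphi)-J(KL(Q))$ and that $J'(KL(Q))=1/b>0$. Let $\tilde Q_i$ have the density on the right of (\ref{stat}), and replace $Q_i$ by $(1-\rho)Q_i+\rho\tilde Q_i$. By convexity of the divergence, the objective increases by at least
\[
\rho\Big[(\tilde Q_i-Q_i)(\psi_i^Q)-\frac{KL(\tilde Q_i,\mu_i)-KL(Q_i,\mu_i)}b\Big]+o(\rho)=\frac\rho bKL(Q_i,\tilde Q_i)+o(\rho).
\]
Hence $Q_i=\tilde Q_i$. The choice $J(x)=x/\beta$ gives (iii), since the maximum is nonnegative and $\varphi\le1$.

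For (ii), first assume the strict inequality, and take
\[
J(x)=(x-\eta)_+/\beta+(x-\eta')_+^2/\delta^2.
\]
The maximum is at least $W(\eta')-(\eta'-\eta)/\beta>W(\eta)$. A maximiser therefore has $\eta<KL(Q)\le\eta'+\delta$. On this range $J$ is differentiable with $J'\ge1/\beta$, which proves the claim. If $\eta=0$ and the strict inequality fails, take $Q=\mu$.

\paragraph{(iv)}
Put $\bar\psi_i=\psi_i^Q-Q(\varphi)$, and multiply each $Q_i$ by $1+\rho\bar\psi_i$. The failure probability increases by $\rho V_1(Q)+O(\rho^2)$. The divergence changes by $\rho\sum_iQ(\bar\psi_iu_i)+O(\rho^2)$. Split according to whether $|u_i|>1$. By (\ref{gamma}), the Cauchy--Schwarz inequality and $V_1(Q)\le1/4$,
\[
\sum_iQ(\bar\psi_iu_i)\le6\eta+\sqrt{6\eta V_1(Q)}<6\eta+2\sqrt\eta .
\]
Let $\rho\downarrow0$. \hfill$\square$

\section{The kernel and the exponential}

\subsection{Tails of stationary laws}

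\begin{lemma}\label{tails}
Let $Q$ be $\beta$-stationary with $KL(Q)\le\eta_0$, and let $u^*=\log(dQ/d\mu)$. Then
\[
\mu(e^{|u^*|/\beta})\le2e^{12\eta_0},\qquad \|u^*\|_4\le a/20,\qquad Q((u^*)^2)\le a^2,\qquad Q(u^*>a-3)\le\delta^{40}.
\]
\end{lemma}

\paragraph{Proof.}
Here $u^*=\sum_iu_i$, and $|u_i|\le\beta$ by (\ref{stat}). For $|u|\le\beta$ we have $0\le e^u-1-u\le6\beta\Gamma(u)$. This follows from the power series if $u\ge0$, and from $e^u-1-u\le\min(u^2,|u|)$ and (\ref{gamma}) if $u<0$. Together with (\ref{gamma}) and $\mu(e^{u_i})=1$, this gives
\[
\sum_i|\mu(u_i)|\le6\beta\eta_0,\qquad \sum_i\mu(u_i^2)\le6\beta^2\eta_0,\qquad \sum_iQ(u_i^2)\le6\beta\eta_0 .
\]
The first claim follows from independence and $e^z\le1+z+z^2$ on $[-1,1]$. It gives $\|u^*\|_4\le C\beta$. Also $Q((u^*)^2)\le\eta_0^2+6\beta\eta_0$. The next two claims now follow from (\ref{size}).

Put $y=(\log a)/\beta$. Since $(e^z-1-z)/z^2$ is increasing, $e^{yu}\le1+yu+au^2/\beta^2$ for $u\le\beta$. So $Q(e^{yu^*})\le\exp(y\eta_0+6a\eta_0/\beta)$. For large $a$, Markov's inequality gives $Q(u^*>a-3)\le a^{-a/(2\beta)}$.

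By (\ref{size}), $a^{-a/(4\beta)}\le a^{-C_1/8}$. Since $a/\beta\ge C_1\ell/\log(\beta\ell)$ and $\log a\ge\frac12\log(\beta\ell)$, also $a^{-a/(4\beta)}\le e^{-C_1\ell/8}$. The product of these bounds is at most $(\eps/a)^{C_1/8}\le\delta^{40}$. \hfill$\square$

\subsection{Proof of Lemma \ref{kernel}}

Let $K=a^5$. A.~Markov's polynomial inequality gives $|q'(0)|\le4K^2\sup_{[0,1/2]}|q|$ for polynomials $q$ of degree at most $K$. By the Hahn--Banach and Riesz theorems there is a signed measure $\nu$ on $[0,1/2]$, with $\|\nu\|\le4K^2\le a^{11}$, such that $\int\tau^j\nu(d\tau)=\1_{\{j=1\}}$ for $0\le j\le K$. For $j>K$ the integral is at most $\gamma=4K^22^{-K}$ in absolute value.

Let $\mathrm{mix}_\tau(x,y)$ be the random point that takes each coordinate independently from $x$ with probability $\tau$, and from $y$ otherwise. For a product law $Q$ define
\[
D^Qg(x)=\int\E\,g(\mathrm{mix}_\tau(x,Y))\,\nu(d\tau),\qquad Y\sim Q.
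\]
The inner expectation multiplies each Hoeffding component of order $j$ under $Q$ by $\tau^j$. Hence $D^Q1=0$, and $D^Q$ is within $\gamma$, in operator norm on $L^2(Q)$, of the orthogonal projection $\Pi^Q$ on the centred additive functions. Set
\[
H_0(x,y)=\int\E\,\varphi(\mathrm{mix}_\tau(x,y))\,\nu(d\tau),\qquad H(\cdot,y)=D^\mu H_0(\cdot,y).
\]

(i) Draw $\tau,\tau'$ from $|\nu|/\|\nu\|$ and $Z\sim\mu$, independently. Return
\[
\widehat H(x,y)=\|\nu\|^2\,\frac{d\nu}{d|\nu|}(\tau)\,\frac{d\nu}{d|\nu|}(\tau')\;\varphi\big(\mathrm{mix}_\tau(\mathrm{mix}_{\tau'}(x,Z),y)\big).
\]

(ii) We have $\|H\chi-\Pi^\mu H_0\chi\|_2\le\gamma a^{11}\|\chi\|\le\zeta\|\chi\|$.

(iii) Taking logarithms in (\ref{stat}) and summing gives $u^*=b\Pi^Q\varphi+KL(Q)$. Although $H_0$ does not depend on $Q$, we have $H_0Q=D^Q\varphi$. Thus $v_0=bH_0Q+KL(Q)$ satisfies
\[
\|v_0-u^*\|_{L^2(Q)}\le\beta\gamma,\qquad \|v_0-u^*\|_4\le a^{13}.
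\]
On $\{u^*\ge-5a^4\}$ we have $d\mu\le e^{5a^4}dQ$. By Lemma \ref{tails}, the complement has $\mu$-measure at most $Ce^{-5a^3}$. H\"older's inequality gives
\[
\|v_0-u^*\|_2\le e^{5a^4/2}\beta\gamma+Ca^{13}e^{-5a^3/4}\le\zeta/4.
\]
Finally, $D^\mu v_0=bHQ$, $\Pi^\mu u^*=u^*-\mu(u^*)$ and $\|D^\mu\|\le2$. The norm in (iii) is therefore at most $\zeta/2+\gamma\|u^*\|_2\le\zeta$. \hfill$\square$

\subsection{Proof of Lemma \ref{expo}}

By randomised rounding, turn the copies into independent variables $\xi_j\in\{-\Lambda^2,\Lambda^2\}$ with mean $u$. For the analysis, extend them to an infinite sequence. Let $M$ be an independent Poisson variable of mean $n$, and put $Z=\prod_{j\le M}(1+\xi_j/n)$. Then $Z>0$ and $\E Z=e^u$.

Take $q=2a^3$. Since $(1+z)^q\le1+qz+q^2z^2$ for $|qz|\le1$,
\[
\E Z^q\le\exp(qu+q^2\Lambda^4/n)\le e^{qu+1}.
\]
Let $\kappa_-=e^{a-1}$ and $\kappa_+=\Lambda$. The estimators are $\min(\kappa_\pm,Z)\1_{\{M\le2n\}}$, and $g_\pm(u)$ is defined as their mean. Clearly $g_\pm(u)\le\min(\kappa_\pm,e^u)$ and $g_-\le g_+$. If $u\le\log\kappa_\pm-1$, then
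\[
e^u-g_\pm(u)\le\kappa_\pm^{1-q}\,\E Z^q+\Lambda\Pr(M>2n)\le\Lambda(e^{1-q}+e^{-n/3})\le\zeta.
\]
Couple the $\xi_j$ monotonically for two means $u,u'$. This shows that $g_\pm$ is nondecreasing. The first $2n$ variables differ with probability at most $n|u-u'|/\Lambda^2$, so the Lipschitz constant is at most $n/\Lambda\le\Lambda^5$.

Extend $g_\pm$ continuously by constants outside $[-\Lambda^2,\Lambda^2]$. All the claims persist because $e^{-\Lambda^2}\le\zeta$. \hfill$\square$

\section{Proof of Lemma \ref{round}}

Write $w=c+\sum_iw_i$ with $\mu(w_i)=0$, so that $c^2+\sum_i\mu(w_i^2)\le a^2/100$.

\paragraph{Removing large summands.}
Let $B=\{\max_iw_i>2a\}$. Chebyshev's inequality gives $\mu(B)\le1/400$ and $\mu(w-w_i<-a)\le1/100$. The events
\[
\{w_i>2a\}\cap\{w_j\le2a\text{ for all }j\ne i,\ w-w_i\ge-a\}
\]
are disjoint and contained in $\{w>a\}$. By independence, the $i$th has measure at least $\mu(w_i>2a)/2$. Hence
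\begin{equation}\label{B}
\mu(B)\le2\mu(w>a)\le2\delta'e^{-a},\qquad 1-3\delta'\le\mu(e^w;w\le a,B^c)\le1+\delta'.
\end{equation}

\paragraph{A path of product laws.}
For $z\in[0,1]$, let $Q^z$ be proportional to $e^{zw}\1_{B^c}\mu$. It is a product law, well defined since $w$ is bounded above on $B^c$. The function $\pi(z)=Q^z(w>a)$ is continuous, and $\pi(0)\le2\delta'$.

Exponential tilting increases $w$ and each $w_i$ stochastically. So, by Chebyshev's inequality at $z=0$,
\begin{equation}\label{low}
Q^z(w<-a)\le0.02,\qquad Q^z(w_i<-a)\le0.02.
\end{equation}
Also $e^{z(w-a)}\le e^{w-a}$ when $w>a$, and the reverse holds when $w\le a$. With (\ref{B}), this gives
\begin{equation}\label{mid}
\frac{Q^z(a<w\le18a)}{Q^z(w\le a)}\le\frac{\delta'}{1-3\delta'}\le2\delta'.
\end{equation}

\paragraph{The far tail.}
Fix $z$ with $\pi=\pi(z)\le0.08$, and work under $Q^z$. We claim that
\begin{equation}\label{far}
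Q^z(w>9ma)\le(2\pi)^m,\qquad m=1,2,\dots
\end{equation}
By (\ref{low}), $|w|\le a$ with probability at least $0.9$. By independence and Fubini's theorem, there are constants $M_j$ such that each $S_j=\sum_{i\le j}w_i-M_j$ lies in $[-a,a]$ with probability at least $0.9$. We may take $S_0=0$ and $S_d=w$.

Every difference $S_l-S_j$ then lies in $[-2a,2a]$ with probability at least $0.8$. Together with (\ref{low}), this forces $M_j-M_{j-1}\ge-3a$. Thus $S_j-S_{j-1}\le5a$ almost surely.

Let $E_{jl}$ be the event that $l$ is the first index after $j$ with $S_l-S_j>4a$. The three events $\{S_j\ge-a\}$, $E_{jl}$ and $\{S_d-S_l\ge-2a\}$ are independent, and together they imply $w>a$. Summing over $l$ gives
\[
Q^z\Big(\bigcup_lE_{jl}\Big)\le\pi/0.72\le2\pi .
\]
Start from index $0$, and stop each time $S$ has risen by more than $4a$ since the previous stop. By independence, $m$ stops occur with probability at most $(2\pi)^m$. Each rise is at most $9a$. If fewer than $m$ stops occur, then $w\le9(m-1)a+4a$. This proves (\ref{far}).

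\paragraph{Conclusion.}
If $\pi(z)\le0.08$, then (\ref{mid}) and (\ref{far}) give $\pi(z)\le2\delta'+4\pi(z)^2$, so $\pi(z)\le3\delta'\le0.06$. By continuity, $\pi(z)\le3\delta'$ on all of $[0,1]$.

Take $Q=Q^1$. By (\ref{B}), its normalising constant is
\[
Z=\frac{\mu(e^w;w\le a,B^c)}{1-\pi(1)}=1+O(\delta').
\]
The $L^1$ distance in the lemma is at most $\pi(1)+|1/Z-1|(1+\delta')+2\delta'=O(\delta')$.

By (\ref{far}), $Q(w;w>a)=O(a\delta')$. We have $|we^w|\le ae^a$ on $\{w\le a\}$, and $|\mu(we^w;w\le a)|\le2a$. So (\ref{B}) gives $Q(w;w\le a)=\mu(we^w;w\le a)+O(a\delta')$. Since $KL(Q)=Q(w)-\log Z$, the lemma follows. \hfill$\square$

\section{Proofs of the properties of the estimator}

\subsection{Proof of Proposition \ref{key}}

Condition on the pilot points and apply Hoeffding's inequality. With probability at least $1-\eps/2$, all $5|\Theta|$ averages are within $\delta$ of their means. Call this event $\mathcal E$.

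We use the following consequence of Lemma \ref{expo}. If $|u|\le\Lambda^2$ and $\|u-v\|_2\le1$, each of the five functionals $\Phi$ satisfies
\begin{equation}\label{lip}
|\Phi(u)-\Phi(v)|\le\Lambda^8\|u-v\|_2 .
\end{equation}

\paragraph{Part (a).}
By (\ref{iter}), $u_T=c+H\chi$ with $\|\chi\|\le2\beta\Lambda$. Lemma \ref{kernel}(ii) gives an additive $w$ with $\|u_T-w\|_2\le\Lambda^2\zeta$. On $\mathcal E$, acceptance and (\ref{lip}) imply
\[
1-4\delta\le m_-(w)\le m_+(w)\le1+4\delta,\qquad \mu(w^2)\le a^2/100.
\]
On $\{w>a\}$ we have $g_+(w)\ge e^{\min(w,18a)}-\zeta$ and $g_-(w)\le e^{a-1}$. On this set, therefore,
\[
g_+(w)-g_-(w)\ge\tfrac12\max\big(g_+(w),e^{\min(w,18a)}\big).
\]
So both terms in the maximum have integral at most $16\delta$ over $\{w>a\}$. On $\{w\le a\}$ we have $|g_+(w)-e^w|\le\zeta$. Hence
\[
\|g_+(w)-e^w\1_{\{w\le a\}}\|_1\le17\delta,\qquad \mu(we^w;w\le a)\le k(w)+a\zeta.
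\]
Lemma \ref{round} applies with $\delta'=21\delta$. Its conclusion, with (\ref{lip}) and $\|r_T-g_+(w)\|_1\le\Lambda^7\zeta$, gives (a).

\paragraph{Part (b), truncation.}
Fix one $\beta$-stationary $Q$ with $KL(Q)\le\eta_0$. Let $b^*$ be its parameter in (\ref{stat}) and $u^*$ its log-density. Put
\[
\bar r=e^{u^*}\1_{\{u^*\le a\}},\qquad \bar u=\mu(u^*)+b^*H(\bar r\mu),\qquad v=u^*-b^*H(\1_{\{u^*>a\}}Q).
\]
Lemmas \ref{kernel} and \ref{tails} give
\[
\|\bar u-v\|_2\le\zeta,\qquad \|v-u^*\|_\infty\le a^{23}\delta^{40}\le\delta^{28}.
\]
By Lemma \ref{expo}, pointwise,
\[
|g_\pm(v)-e^{u^*}|\le\zeta+2\delta^{28}e^{u^*}+e^{u^*}\1_{\{u^*>a-3\}}.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{tails}, the integral of the right side against $(1+|u^*|)\mu$ is at most $2a(\zeta+2\delta^{28}+\delta^{20})\le\delta^{12}$. It follows that
\begin{equation}\label{target}
|m_\pm(v)-1|,\quad |p(v)-Q(\varphi)|,\quad |k(v)-KL(Q)|,\quad \|g_+(v)-\bar r\|_1\quad\le\quad\delta^{10}.
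\end{equation}
Also $\sigma(v)\le a^2/300$. Both $g_+(v)$ and $\bar r$ lie in $[0,\Lambda]$, so $\|g_+(v)-\bar r\|_2\le\Lambda\delta^5$.

\paragraph{Part (b), contraction.}
Choose $\theta\in\Theta$ recursively in $t$, by rounding towards zero the values
\[
b=b^*,\qquad c=\mu(u^*),\qquad \theta_{tj}=(\bar r-r_{t-1})(Y_{tj}).
\]
This choice serves only in the proof. It may depend on the pilot points because $\mathcal E$ covers all of $\Theta$.

The function $\Delta=\bar r-r_{t-1}$ depends only on the pilot points of earlier rounds. Up to a rounding error of at most $\Lambda^2\zeta$ in supremum norm,
\[
u_t-\bar u=b^*\Big[\frac1s\sum_{j=1}^s\Delta(Y_{tj})H(\cdot,Y_{tj})-H(\Delta\mu)\Big].
\]
Given the earlier rounds, the right side is an average of independent centred elements of $L^2(\mu)$. Its expected squared norm is at most $\Lambda^2\|\Delta\|_2^2/s$.

Put
\[
\alpha_t=(\E\|u_t-v\|_2^2)^{1/2},\qquad \alpha'_t=(\E\|r_t-\bar r\|_2^2)^{1/2},\qquad \rho=\delta^{5/T}.
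\]
Since $s^{-1/2}\le\Lambda^{-20}\rho$, we obtain
\[
\alpha_t\le2\Lambda^2\zeta+\Lambda^{-19}\rho\,\alpha'_{t-1},\qquad \alpha'_t\le\Lambda^5\alpha_t+\Lambda\delta^5,\qquad \alpha'_0\le\Lambda.
\]
So $\alpha'_t\le\rho\alpha'_{t-1}/2+2\Lambda\delta^5$, and by induction $\alpha'_t\le\Lambda\rho^t+4\Lambda\delta^5$. As $\rho^T=\delta^5$, this gives $\alpha_T\le\Lambda^{-8}\delta^5$.

By Markov's inequality, $\|u_T-v\|_2\le\Lambda^{-8}\delta^2$ except with probability at most $\delta^6$. When this bound and $\mathcal E$ hold, (\ref{lip}) and (\ref{target}) show that $\theta$ is accepted. They also show that $(\hat k_\theta,\hat p_\theta)$ is within $2\delta$ of $(KL(Q),Q(\varphi))$ in each coordinate.

\paragraph{Part (b), uniformity.}
Cover $[0,\eta_0]\times[0,1]$ by $O(\delta^{-2})$ squares of side $\delta$. Consider the $\beta$-stationary laws with $KL(Q)\le\eta_0$. For each square that contains the pair $(KL(Q),Q(\varphi))$ of such a law, fix one of these laws in advance. The preceding bound holds for all the chosen laws, except with probability $O(\delta^4)\le\eps/2$. This proves (b). \hfill$\square$

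\subsection{Proof of Theorem \ref{main}}

A replication uses at most $(3n)^{T+1}$ calls, and $\log|\Theta|\le6sTa^3$. Hence
\[
N\le\delta^{-2}\Lambda^{CT}\delta^{-10/T}.
\]
We have $aT\le a+\sqrt{a\ell}$ and $\log(1/\delta)/T\le\sqrt{a\ell}+2\log a$. This gives (\ref{cost}).

Work on the event of Proposition \ref{key}. Its part (a) and Proposition \ref{basic}(i) give
\[
\widehat W(\eta)\le W(\eta+Ca\delta)+C\delta\le W(\eta)+O(\eps/a)\le W(\eta)+\eps.
\]
Apply Proposition \ref{basic}(ii) to the interval $[0,\eta]$, and then Proposition \ref{key}(b). This yields $\widehat W(\eta)\ge W(\eta)-\eta/\beta-3\delta$, which proves (i).

If $W'(\eta)>1/\beta$, some interval of length at most $\delta$ with an endpoint at $\eta$ has difference quotient above $1/\beta$. Proposition \ref{basic}(ii) gives a $\beta$-stationary $Q$ with $KL(Q)\le\eta+2\delta$ and $Q(\varphi)\ge W(\eta)-\delta$. By Proposition \ref{key}(b), $\widehat W(\eta)\ge W(\eta)-4\delta$. This proves (ii). \hfill$\square$

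\subsection{Proof of Corollary \ref{cor}}

For fixed $\beta$, $\lambda+\sqrt{\lambda\ell}=O(\ell/\sqrt{\log\ell})$, which gives (a).

For (b), take $\eta_1=1$ and $\eta_2=\beta$, and maximise $\hat p_\theta-\hat k_\theta/\beta$ over the accepted $\theta$. By Propositions \ref{key} and \ref{basic}(iii), the error is $O(a\delta)\le\eps$.

For (c), apply Theorem \ref{main}(i) with accuracy $\eps/2$ and $\beta=2\eta_0/\eps$. Then $\ell\le2\log\beta$, so $\lambda\le2\beta$ and $N\le e^{C/\eps}$. \hfill$\square$

\end{document}
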